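\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Hyp}{\operatorname{Hyp}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\veps}{\varepsilon}

\title{On the probability that a weighted sum of independent\\ discrete IFR random variables exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent integer-valued random variables with finite means and increasing failure rate (IFR) or, more generally, decreasing mean residual life. Put $m_i=\lfloor\Exp(X_i)\rfloor$, and assume that $\Prb(X_i=m_i+1)\ge\gamma\cdot\Prb(X_i=m_i)$ for all $i$, where $\gamma\in(0,1/2]$. We prove that every linear combination $W$ of the $X_i$ with positive weights satisfies
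\[
\Prb\big(W>\Exp(W)\big)\,\ge\,\frac{\gamma}{(1+\gamma)^2}\, ,
\]
and that this constant is optimal. For a single IFR variable, Ai, Karagiannis, Ku\v{z}elka and Pelekis found the optimal constant $\gamma/(1+2\gamma)$. Thus their bound $1/4$ becomes exactly $2/9$. Their bound $1/6$, for hypergeometric variables whose two expected diagonal counts are at least $\log(4/3)$, extends to independent positively weighted sums with no loss. Without the condition on adjacent masses, we find the least possible value of $\Prb(W>t)$ given $\Exp(W-t)$, $\Exp((W-t)_+)$ and the largest weight.
\end{abstract}

\section{Introduction}

Suppose that each of several independent random variables has a good chance of exceeding its mean. We ask whether the same is true of their weighted sums. In general it is not. Let $n\ge2$, and let $X$ equal $1$ with probability $1/2$, equal $n^2$ with probability $1/(4n^2)$, and vanish otherwise. Then $\Exp(X)=3/4$ and $\Prb(X>\Exp(X))>1/2$. Yet, by the union bound and Chebyshev's inequality, the sum of $n$ independent copies of $X$ exceeds its mean with probability less than $5/n$.

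An increasing failure rate rules out such rare large values. For one integer-valued variable with this property, a sharp bound was recently obtained in~\cite{AKKP} from a comparison of the two masses next to the mean. That result does not apply to weighted sums. The comparison can fail after a single convolution, and unequal weights create gaps in the support or destroy the lattice altogether. We show that a bound independent of the weights and of the number of summands nevertheless holds, and we determine its exact value.

\subsection{Notation and definitions}

All random variables below have finite means. We write $x_+=\max\{0,x\}$, and $\Ber(p)$ denotes the Bernoulli distribution with mean $p$. For a $\bbZ$-valued random variable $X$ we put $p_j=\Prb(X=j)$ and $S_j=\Prb(X\ge j)$, as well as
\[
\mu_j=\Exp(X\mid X\ge j)\qquad\text{and}\qquad e_j=\Exp(X-j\mid X>j)=\mu_{j+1}-j\, ,
\]
whenever the conditioning event has positive probability.

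We call $X$ \emph{log-concave} if $\{p_j\}$ is a log-concave sequence without internal zeros, and \emph{IFR} if $\{S_j\}$ is log-concave. We call it \emph{DMRL (decreasing mean residual life)} if $\{e_j\}$ is non-increasing. Equivalently, $X$ is DMRL if
\[
\delta(X):=\sup\{\mu_{j+1}-\mu_j \,:\, S_{j+1}>0\}\,\le\,1\, .
\]
Log-concave variables are IFR, and IFR variables are DMRL because $e_j=\sum_{k\ge1}S_{j+k}/S_{j+1}$. Our definition allows a DMRL variable to have gaps in its support. The DMRL class is not closed under convolution: a uniform variable on $\{0,2\}$ has $\delta=1$, while the sum of two independent copies has $\delta=4/3$. Finally, we write
\[
d(X)=\Exp\big((X-\Exp(X))_+\big)=\tfrac12\,\Exp\big(|X-\Exp(X)|\big)\, .
\]

\subsection{Related work and main results}

A random variable with a log-concave density exceeds its mean with probability at least $1/e$, by Gr\"unbaum's inequality~\cite{Grunbaum}. So does a continuous IFR lifetime, by a result of Barlow and Marshall~\cite{Barlow_Marshall}. Both classes are closed under independent sums with positive weights, so in the continuous setting our question is settled by the case of one variable.

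On the integers, Alqasem et al.~\cite{Alqasem} proved that $\Prb(X>\Exp(X)-1)\ge1/e$ for log-concave $X$. At the mean itself an extra hypothesis is needed, as $\Ber(p)$ with small $p$ shows. The following is the main theorem of~\cite{AKKP}, stated at $m=\lfloor\Exp(X)\rfloor$.

\begin{theorem}[Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP}]\label{thm:AKKP}
Let $X$ be $\bbZ$-valued and IFR, let $m=\lfloor\Exp(X)\rfloor$, and let $\gamma\in(0,1/2]$. If $p_{m+1}\ge\gamma\cdot p_m$, then $\Prb(X>\Exp(X))\ge\gamma/(1+2\gamma)$, and this is sharp.
\end{theorem}

For weighted sums, the closest results concern identically distributed Bernoulli summands. Wen and Lv~\cite[Theorem~1.4]{Wen_Lv} showed that a non-zero real linear combination of independent $\Ber(p)$ variables exceeds its mean with probability at least $p(1-p)$. For positive weights and $p<1/3$, Liu~\cite{Liu} obtained the bound $p$ in his computer-assisted proof of a conjecture of Milojevi\'c and Sudakov~\cite{MS1}. Also related is Feige's inequality: if $W$ is a sum of independent variables $Y_i$ with $Y_i\le\Exp(Y_i)+1$, then
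\begin{equation}\label{eq:Feige}
\Prb\big(W>\Exp(W)-\eta\big)\,\ge\,\min\left\{\frac{\eta}{1+\eta}\,,\,\frac1e\right\}\qquad\text{for all }\eta>0\, .
\end{equation}
This was conjectured in~\cite{Feige}, proved for $\eta\ge1$ in~\cite{Fu,Nie_Wei}, and proved in general by Ling~\cite{Ling}. None of these results covers geometric or Poisson summands, which are unbounded above.

Our main result extends Theorem~\ref{thm:AKKP} to weighted sums, over the same range of $\gamma$ and under weaker hypotheses on each summand.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1/2]$. Let $X_1,\ldots,X_n$ be independent $\bbZ$-valued DMRL random variables such that, with $m_i=\lfloor\Exp(X_i)\rfloor$,
\begin{equation}\label{eq:local}
\Prb(X_i\ge m_i+1)\,\ge\,\gamma\cdot\Prb(X_i=m_i)\qquad\text{for all } i\, .
\end{equation}
Then, for all $a_1,\ldots,a_n>0$, the sum $W=\sum_i a_iX_i$ satisfies
\begin{equation}\label{eq:main}
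\Prb\big(W>\Exp(W)\big)\,\ge\,\frac{\gamma}{(1+\gamma)^2}\, .
\end{equation}
In particular, if $\alpha\in(0,1/3]$ and~\eqref{eq:local} is replaced by $\Prb(X_i>\Exp(X_i))\ge\alpha$ for all $i$, then
\[
\Prb\big(W>\Exp(W)\big)\,\ge\,\alpha(1-\alpha)\, .
\]
Both bounds are attained, for every such $\gamma$ and $\alpha$.
\end{theorem}

The second assertion is the first one with $\gamma=\alpha/(1-\alpha)$. For equality, take $X_1\sim\Ber(\alpha)$ and $X_2\sim\Ber(1-\alpha)$. Both satisfy the stronger hypotheses of Theorem~\ref{thm:AKKP}, their sum has mean $1$, and it equals $2$ with probability $\alpha(1-\alpha)=\gamma/(1+\gamma)^2$. So the constant of Theorem~\ref{thm:AKKP} drops when a second summand is added, but further summands and unequal weights cost nothing more. Our proof uses $\gamma\le1/2$, and we do not know whether~\eqref{eq:main} holds for $\gamma\in(1/2,1]$.

The next result has no local condition, and it is exact at every threshold.

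\begin{theorem}\label{thm:stoploss}
Let $X_1,\ldots,X_n$ be independent $\bbZ$-valued DMRL random variables, and let $W=\sum_ia_iX_i$ with $a_i\in(0,1]$. Fix $t\in\mathbb{R}$, and set $\eta=\Exp(W)-t$ and $D=\Exp((W-t)_+)$. Then, for every positive integer $k>-\eta$,
\begin{equation}\label{eq:stoploss}
\Prb(W>t)\,\ge\,D\cdot\left(1-\Big(\frac{D}{\eta+k}\Big)^{1/k}\right) .
\end{equation}
For every prescribed pair $(\eta,D)$ with $D>\eta_+$, equality holds for some $k$ and $t$ and some $\bbZ$-valued log-concave $W$.
\end{theorem}

This gives a new criterion for the bound $1/4$. It also extends the inequality of Alqasem et al.\ to weighted sums and to every positive shift.

\begin{corollary}\label{cor:stoploss}
Let $W$ be as in Theorem~\ref{thm:stoploss}.
\begin{enumerate}
\item If $\Exp(|W-\Exp(W)|)\ge1$, then $\Prb(W>\Exp(W))\ge1/4$. Neither $1$ nor $1/4$ can be improved.
\item Inequality~\eqref{eq:Feige} holds for $W$, and it is sharp for every $\eta>0$.
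\end{enumerate}
\end{corollary}

We build on an idea from Ling's proof of Samuels' conjecture~\cite{Ling}, which is developed further in~\cite{Han_Nie,MS2,Wen_Lv}. One freezes a two-valued summand at its favourable value, chosen so that the mean excess over the threshold does not decrease, and one pays a factor that depends on the shift of the mean. For our summands that shift can be arbitrarily large. We therefore condition one lattice step at a time, and we use an inductive statement (Proposition~\ref{prop:key}) about a whole half-line of thresholds. The exact constant in~\eqref{eq:main} also requires a decomposition of the summands and a separate treatment of one heavy summand.

\subsection{The hypergeometric distribution}

Let $\Hyp(N,b,k)$ be the distribution of the number of marked items in a uniformly random $k$-subset of $N$ items, of which $b$ are marked. Suppose that
\begin{equation}\label{eq:hyp}
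\frac{bk}{N}\ge\log(4/3)\qquad\text{and}\qquad\frac{(N-b)(N-k)}{N}\ge\log(4/3)\, .
\end{equation}
By~\cite[Theorem~3]{AKKP}, such a variable exceeds its mean with probability at least $1/6$, and at least $1/4$ if the mean is not an integer. Inserting $\alpha=1/6$ in Theorem~\ref{thm:main} would give $5/36$ for weighted sums. In fact nothing is lost.

\begin{theorem}\label{thm:hyp}
Let $H_1,\ldots,H_n$ be independent hypergeometric random variables, with possibly different parameters, each satisfying~\eqref{eq:hyp}. Then, for all $a_1,\ldots,a_n>0$, the sum $W=\sum_ia_iH_i$ satisfies $\Prb(W>\Exp(W))\ge1/6$. The constant is attained.
\end{theorem}

For example, the usual unbiased estimator of the number of marked items under stratified sampling overestimates with probability at least $1/6$, provided that every stratum satisfies~\eqref{eq:hyp}.

\subsection{Organization}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, which also contains the inductive statement mentioned above. From that statement we derive Theorem~\ref{thm:stoploss} and Corollary~\ref{cor:stoploss} in Section~\ref{sec:stoploss}. Hypergeometric sums are treated in Section~\ref{sec:hyp}. Section~\ref{sec:applications} gives consequences for half-spaces, for mixed sums of classical distributions, and for real-valued summands.

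\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For a random variable $Y$ and $x\in\mathbb{R}$, set
\[
u_Y(x)=\Exp\big((Y-\Exp(Y)+x)_+\big)\qquad\text{and}\qquad q_Y(x)=\Prb\big(Y-\Exp(Y)+x>0\big)\, .
\]
The function $u_Y$ is $1$-Lipschitz. By Jensen's inequality,
\begin{equation}\label{eq:Jensen}
u_Y(x)\ge x\, ,\qquad\text{and}\qquad u_{Y+Z}\ge u_Y\ \text{ if $Z$ is independent of $Y$.}
\end{equation}
We say that $x$ is \emph{active} for $Y$ if $u_Y(x)\ge q_Y(x)>0$. This means that the mean excess of $Y$ over $\Exp(Y)-x$ is at least $1$. In that case
\begin{equation}\label{eq:tangent}
u_Y(x-y)\,\ge\,u_Y(x)-y\,q_Y(x)\,\ge\,(1-y)\,u_Y(x)\qquad\text{for all } y\ge0\, .
\end{equation}

\subsection{Adding one summand}

Let $X$ be $\bbZ$-valued and DMRL with mean $\mu$, let $T$ be independent of $X$, and let $a>0$. When $S_j>0$, let $X^{(j)}$ be independent of $T$ and distributed as $X$ given $X\ge j$, and put $T_j=T+aX^{(j)}$. The first part of the next lemma is a lattice version of the known relation between the DMRL property and the dilation order of residual lives (see~\cite{Belzunce}).

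\begin{lemma}\label{lem:condition}
With this notation, the following hold.
\begin{enumerate}
\item[(a)] We have $u_{T_j}\to u_{T+aX}$ pointwise as $j\to-\infty$, and $u_{T+aX}\ge u_{T_j}\ge u_{T_{j+1}}$ whenever $S_{j+1}>0$.
\item[(b)] Let $x$ be active for $T+aX$, and put
\[
z_j=x+a(j-\mu)\qquad\text{and}\qquad x_j=x+a(\mu_j-\mu)\, .
\]
Let $k$ be an integer such that no $z_j$ with $j<k$ is active for $T$. Then $S_k>0$, and $x_j$ is active for $T_j$ for every $j\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The limit follows from dominated convergence, so it is enough to prove $u_{T_j}\ge u_{T_{j+1}}$. Put $c=\mu_{j+1}-\mu_j=e_j\,p_j/S_j\in[0,1]$. After conditioning on $T$, it suffices to show that
\begin{equation}\label{eq:dilation}
\Exp\big((X^{(j+1)}-c-t)_+\big)\,\le\,\Exp\big((X^{(j)}-t)_+\big)\qquad\text{for all } t\in\mathbb{R}\, .
\end{equation}
The left side is convex in $t$ and the right side is affine between consecutive integers, so we may take $t\in\bbZ$. If $t\le j$, both sides equal $\mu_j-t$. If $S_{t+1}=0$, both vanish. Otherwise $t>j$ and $e_t\le e_j$, whence
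\[
\Exp\big((X-c-t)_+\big)=\Big(1-\frac{c}{e_t}\Big)\Exp\big((X-t)_+\big)\le\Big(1-\frac{c}{e_j}\Big)\Exp\big((X-t)_+\big)=\frac{S_{j+1}}{S_j}\,\Exp\big((X-t)_+\big)\, .
\]
Dividing by $S_{j+1}$ gives~\eqref{eq:dilation}.

(b) Put $w_i=u_T(z_i)-q_T(z_i)$. Since $x$ is active, $\sum_ip_iw_i\ge0$ and $\sum_ip_i\,q_T(z_i)>0$. If $z_i$ is not active for $T$, then $w_i\le0$, and the inequality is strict when $q_T(z_i)>0$. Hence some $z_i$ with $p_i>0$ is active, and necessarily $i\ge k$. For $j\le k$ it follows that $S_j>0$, that $S_j\,q_{T_j}(x_j)=\sum_{i\ge j}p_i\,q_T(z_i)>0$, and that
\[
S_j\big(u_{T_j}(x_j)-q_{T_j}(x_j)\big)=\sum_{i\ge j}p_iw_i\,\ge\,\sum_{i\in\bbZ}p_iw_i\,\ge\,0\, .\qedhere
\]
\end{proof}

For $h\in(0,1)$ define
\[
G_h(x)=\max_{k\in\bbZ,\ k\ge0}\,(x+kh)(1-h)^k\, .
\]
The term with index $k+1$ is at least the term with index $k$ exactly when $x+(k+1)h\le1$. Thus $G_h(x)=x$ for $x\ge1-h$, and for $x\le1$ the maximum is attained at any $k\ge0$ with $1-h\le x+kh\le1$. In particular, $G_h(x)$ is continuous in $(h,x)$.

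\begin{proposition}\label{prop:key}
Let $h\in(0,1)$ and $n\ge0$. Let $W=\sum_{i=1}^na_iX_i$, where the $X_i$ are independent, $\bbZ$-valued and DMRL, $a_i>0$, and $a_i\,\delta(X_i)\le h$ for all $i$. If $x$ is active for $W$, then
\[
u_W(y)\,\ge\,G_h(y)\qquad\text{for all } y\ge x\, .
\]
\end{proposition}

\begin{proof}
Write $G=G_h$. We first claim that, for any random variable $Y$,
\begin{equation}\label{eq:extend}
\text{if $x$ is active for $Y$ and $u_Y(x)\ge G(x)$, then $u_Y\ge G$ on $[x-h,x]$.}
\end{equation}
For $x\ge1$ this follows from~\eqref{eq:Jensen}. For $x<1$ it suffices, by~\eqref{eq:tangent}, to check that $G(x-y)\le(1-y)G(x)$ when $0\le y\le h$. Choose $k\ge0$ with $z=x+kh\in[1-h,1]$, so that $G(x)=z(1-h)^k$. If $z-y\ge1-h$, then $G(x-y)=(z-y)(1-h)^k$, and $z-y\le z(1-y)$. Otherwise $G(x-y)=(z-y+h)(1-h)^{k+1}$, and
\[
z(1-y)-(z-y+h)(1-h)=(h-y)(z-1+h)\ge0\, .
\]
This proves~\eqref{eq:extend}.

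We now use induction on $n$. If $n=0$, an active point satisfies $x\ge1$, and $u_W(y)=y=G(y)$ for $y\ge1$. For $n\ge1$, write $W=T+aX$, where $aX$ is the last summand, and use the notation of Lemma~\ref{lem:condition}.

Suppose first that some $z_j\le x$ is active for $T$. Then~\eqref{eq:Jensen} and the induction hypothesis give $u_W\ge u_T\ge G$ on $[x,\infty)$.

Otherwise there is a least integer $k$ for which $z_k$ is active for $T$, since every point of $[1,\infty)$ is active. We show by downward induction on $j\le k$ that
\begin{equation}\label{eq:downward}
u_{T_j}\ge G\quad\text{on }[x_j,\infty)\, .
\end{equation}
For $j=k$ this holds because $x_k\ge z_k$ and $u_{T_k}\ge u_T\ge G$ on $[z_k,\infty)$. Assume~\eqref{eq:downward} for $j+1\le k$. By Lemma~\ref{lem:condition}(b), $x_{j+1}$ is active for $T_{j+1}$, so~\eqref{eq:extend} yields $u_{T_{j+1}}\ge G$ on $[x_{j+1}-h,\infty)$. Now $x_{j+1}-x_j\le a\,\delta(X)\le h$, and $u_{T_j}\ge u_{T_{j+1}}$ by Lemma~\ref{lem:condition}(a). This gives~\eqref{eq:downward} for $j$.

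Finally, let $j\to-\infty$. Then $x_j\to x$ and $u_{T_j}\to u_W$, so $u_W\ge G$ on $(x,\infty)$. The inequality at $x$ follows by continuity.
\end{proof}

\subsection{Two types of summands}

For the rest of this section, put $\alpha=\gamma/(1+\gamma)\le1/3$. Then $1-\alpha=1/(1+\gamma)$, and the right side of~\eqref{eq:main} is $\alpha(1-\alpha)$.

Let $X$ be a non-constant $\bbZ$-valued DMRL variable with mean $\mu\in[0,1)$, and write $d=d(X)$. We say that $X$ is of \emph{type I} if $d\ge\alpha\,\delta(X)$. We say that it is of \emph{type II} if it is not of type I, $\mu\le1/2$, and
\begin{align}
d&\,\ge\,\alpha(1-\alpha)\,\mu_1\, ,\label{eq:II1}\\
d+\alpha(1-\mu)\,p_0&\,\ge\,\alpha\, ,\label{eq:II2}\\
\mu_0-\mu\,\le\,\frac{d}{1-\alpha}\qquad&\text{and}\qquad\mu_1-\mu_0\,\le\,(1-\alpha)\,\mu_1\, .\label{eq:II3}
\end{align}
Proposition~\ref{prop:key} will handle type I directly. Type II arises, for instance, when a tiny mass at $2$ is added to $\Ber(\alpha)$: this hardly changes $d$, but it raises $\delta$ from $1-\alpha$ to nearly $1$.

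\begin{lemma}\label{lem:types}
Let $X$ be $\bbZ$-valued and DMRL with mean $\mu\in[0,1)$, and assume that $S_1\ge\gamma\,p_0$. Then the law of $X$ is a finite or countable mixture of laws of type I or II, all of which have mean $\mu$.
\end{lemma}

\begin{proof}
Put $s=S_1$ and $\ell=\Prb(X\le-1)$. The hypotheses force $X$ to be non-constant, so $s>0$. Note that $d=s(\mu_1-\mu)$. If $X$ is of type I there is nothing to prove, so we assume that it is not. Since $\delta(X)\le1$, we then have $d<\alpha$.

We claim that
\begin{equation}\label{eq:short}
\mu_1<1+\gamma\, .
\end{equation}
Suppose not. Then $e_{-1}\ge e_0=\mu_1\ge1+\gamma$, so $\Exp(X_+)=(1-1/e_{-1})\,\Exp((X+1)_+)\ge\alpha(1+\mu)$. Also $\Exp(X_+)\ge\mu$. Therefore
\[
d=\Big(1-\frac{\mu}{\mu_1}\Big)\Exp(X_+)\,\ge\,\frac{1+\gamma-\mu}{1+\gamma}\cdot\max\{\alpha(1+\mu)\,,\,\mu\}\, .
\]
If $\mu\le\gamma$, then $(1+\gamma-\mu)(1+\mu)\ge1+\gamma$. If $\mu\ge\gamma$, then $(1+\gamma-\mu)\mu\ge\gamma$. Either way $d\ge\alpha$, a contradiction. This proves~\eqref{eq:short}.

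\smallskip
\emph{Case 1: $\mu\ge\gamma$.} Here $\mu_1<1+\mu$. Let $Q_1$ be the point mass at $1$. If $S_2>0$, then $\mu_2\ge2>1+\mu$, and we let $Q_2$ be the mixture of $Q_1$ and the law of $X^{(2)}$ that has mean $1+\mu$. The law of $X^{(1)}$ is a mixture of the same two laws with a smaller mean, so it is a mixture of $Q_1$ and $Q_2$. If $S_2=0$, we omit $Q_2$ throughout. Let $P_i$ be the point mass at $-i$. The law of $X$ then has the form $\sum_{i\ge0}p_{-i}P_i+\sum_k\beta_kQ_k$ with $\beta_k\ge0$.

Put $v_i=\mu+i$, $y_1=1-\mu$ and $y_2=1$. Then $P_i$ has mean $\mu-v_i$, $Q_k$ has mean $\mu+y_k$, and $\sum_ip_{-i}v_i=\sum_k\beta_ky_k=d$. As in the usual decomposition of a centred law into two-point laws, the law of $X$ equals
\[
\sum_{i,k}\frac{p_{-i}\,\beta_k\,(v_i+y_k)}{d}\cdot L_{ik}\, ,\qquad\text{where}\quad L_{ik}=\frac{y_kP_i+v_iQ_k}{v_i+y_k}\, .
\]
Let $Z$ have law $L_{ik}$. Then $\Exp(Z\mid Z\ge j)$ equals $\mu$ for $j\le-i$, and equals $\mu+y_k$ for $-i<j\le1$. When $k=2$ it equals $\mu_j$ for $j\ge2$, and $\mu_2-(1+\mu)\le\mu_2-\mu_1\le1$. Hence $Z$ has mean $\mu$ and is DMRL with $\delta(Z)=y_k$. Since $v_i\ge\gamma$ and $y_k\le1$,
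\[
d(Z)=\frac{v_i}{v_i+y_k}\,y_k\,\ge\,\alpha\,\delta(Z)\, .
\]
So every $L_{ik}$ is of type I.

\smallskip
\emph{Case 2: $\mu<\gamma$.} Then $\mu\le1/2$, and we show that $X$ is of type II. We use the two estimates
\begin{equation}\label{eq:basic}
d\ge s(1-\mu)\qquad\text{and}\qquad d=\Exp\big((\mu-X)_+\big)\ge\mu(1-s)+\ell\, .
\end{equation}
They give $s<2\alpha\le1-\alpha$ and $\ell<\alpha$. The hypothesis $s\ge\gamma p_0$ can be rewritten as $s\ge\alpha(1-\ell)$, so $s\ge\alpha(1-\alpha)$.

To prove~\eqref{eq:II1}, write
\[
d=(1-s)d+sd\,\ge\,s(1-s)(\mu_1-\mu)+s\big(\mu(1-s)+\ell\big)=s(1-s)\mu_1+s\ell\, .
\]
If $s\ge\alpha$, then $s(1-s)\ge\alpha(1-\alpha)$, and we are done. If $s<\alpha$, then~\eqref{eq:II1} follows from
\[
\alpha(1-\alpha)-s(1-s)=(\alpha-s)(1-\alpha-s)\,\le\,\alpha\ell\,(1-\alpha)^2\,\le\,s\ell\,(1-\alpha)\,\le\,\frac{s\ell}{\mu_1}\, ,
\]
where the last step uses~\eqref{eq:short}.

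To prove~\eqref{eq:II2}, note that~\eqref{eq:basic} gives $p_0=1-s-\ell\ge(1+\mu)(1-s)-d$, and then
\[
(1-\mu)\,p_0\,\ge\,1-\mu^2-(1+\mu)d-(1-\mu)d=1-\mu^2-2d\, .
\]
Since $(j-\mu)_+\ge(1-\mu)j$ for every integer $j$, we also have $d\ge\mu(1-\mu)\ge\mu^2$. Hence
\[
d+\alpha(1-\mu)\,p_0\,\ge\,\alpha+(1-3\alpha)\,d\,\ge\,\alpha\, .
\]

Finally, $(1-\ell)(\mu_0-\mu)=d-\mu p_0\le d$ and $\mu_0=s\mu_1/(1-\ell)\ge\alpha\mu_1$. Together with $\ell<\alpha$, these give~\eqref{eq:II3}.
\end{proof}

\subsection{Completion of the proof}

After integer shifts, we may assume that $m_i=0$ for all $i$. Apply Lemma~\ref{lem:types} to each $X_i$. The components have the same mean as $X_i$, so $\Prb(W>\Exp(W))$ is an average of the corresponding probabilities for weighted sums of independent components. We may therefore assume that every $X_i$ is of type I or II.

Since $W$ is non-constant, we can multiply all weights by a common factor so that $u_W(0)=q_W(0)$. Then $0$ is active for $W$, and $u_W(0)=\Prb(W>\Exp(W))$. Suppose, for a contradiction, that
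\begin{equation}\label{eq:contra}
u_W(0)<\alpha(1-\alpha)\, .
\end{equation}
By~\eqref{eq:Jensen} we have $a_i\,d(X_i)<\alpha(1-\alpha)$ for all $i$. For a summand of type I this yields $a_i\,\delta(X_i)<1-\alpha$. If every summand of type II had weight at most $1-\alpha$, Proposition~\ref{prop:key} would give $u_W(0)\ge G_{1-\alpha}(0)\ge\alpha(1-\alpha)$, contrary to~\eqref{eq:contra}.

So write $W=T+aX$, where $X$ has the largest weight among the summands of type II, and $a>1-\alpha$. From now on $d$, $\mu$, $\mu_j$ and $p_j$ refer to $X$. By~\eqref{eq:II1},
\begin{equation}\label{eq:range}
1-\alpha<a\le a\mu_1<1\, .
\end{equation}
Proposition~\ref{prop:key} applies to $T$ with $h=a$. We use the notation of Lemma~\ref{lem:condition} with $x=0$, so that $z_j=a(j-\mu)$ and $x_j=a(\mu_j-\mu)$.

\smallskip
\emph{Case 1: some $z_j$ with $j\le0$ is active for $T$.} Then $u_T(z_0)\ge G_a(-a\mu)\ge a(1-\mu)(1-a)$. Using $u_T(z_j)\ge z_j$ for $j\ge1$, we obtain
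\[
u_W(0)=\sum_jp_j\,u_T(z_j)\,\ge\,f(a)\, ,\qquad\text{where}\quad f(v)=v\big(d+(1-v)(1-\mu)\,p_0\big)\, .
\]
The function $f$ is concave. We have $f(1)=d\ge\alpha(1-\alpha)$ by~\eqref{eq:II1}, and $f(1-\alpha)\ge\alpha(1-\alpha)$ by~\eqref{eq:II2}. By~\eqref{eq:range}, it follows that $f(a)\ge\alpha(1-\alpha)$, contrary to~\eqref{eq:contra}.

\smallskip
\emph{Case 2: no $z_j$ with $j\le0$ is active for $T$.} By Lemma~\ref{lem:condition}(b), $x_0$ is active for $T_0$ and $x_1$ is active for $T_1$. Put
\[
y_1=x_0\, ,\qquad y_2=x_1-x_0\, ,\qquad y_3=1-x_1\, .
\]
These numbers have sum $1$, and they are non-negative because $0\le x_0\le x_1\le a\mu_1<1$. Each is at most $1-\alpha$. Indeed, \eqref{eq:II3} and~\eqref{eq:range} give $y_1\le ad/(1-\alpha)<\alpha$ and $y_2\le1-\alpha$, while $x_1\ge a(1-\mu)\ge(1-\alpha)/2\ge\alpha$. Applying Lemma~\ref{lem:condition}(a) and~\eqref{eq:tangent} alternately, and then~\eqref{eq:Jensen}, we get
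\begin{align*}
u_W(0)&\,\ge\,u_{T_0}(0)\,\ge\,(1-y_1)\,u_{T_0}(x_0)\,\ge\,(1-y_1)\,u_{T_1}(x_0)\\
&\,\ge\,(1-y_1)(1-y_2)\,u_{T_1}(x_1)\,\ge\,(1-y_1)(1-y_2)(1-y_3)\, .
\end{align*}
The last product is log-concave on the polygon $\{y\in[0,1-\alpha]^3: y_1+y_2+y_3=1\}$. The vertices of this polygon are the permutations of $(1-\alpha,\alpha,0)$, and at each of them the product equals $\alpha(1-\alpha)$. Hence $u_W(0)\ge\alpha(1-\alpha)$, again contrary to~\eqref{eq:contra}. Theorem~\ref{thm:main} follows. \qed

\section{Proof of Theorem~\ref{thm:stoploss} and Corollary~\ref{cor:stoploss}}\label{sec:stoploss}

We may assume that $D>0$. Set $h=\Prb(W>t)/D$. If $h\ge1$, then~\eqref{eq:stoploss} is immediate. If $h<1$, then Proposition~\ref{prop:key} applies to $hW$, whose weights are at most $h$. The point $h\eta$ is active for $hW$, because $u_{hW}(h\eta)=hD=q_{hW}(h\eta)$. Therefore
\begin{equation}\label{eq:hD}
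\Prb(W>t)=hD\,\ge\,(\eta+k)\,h\,(1-h)^k\qquad\text{for all integers } k\ge0\, .
\end{equation}
For $k\ge1$ with $\eta+k>0$, this says that $h\ge1-(D/(\eta+k))^{1/k}$, which is~\eqref{eq:stoploss}.

We turn to the equality cases. Fix $\eta$, and let $0<h<1/(1+\eta_+)$. Put $k=\lfloor1/h-\eta\rfloor\ge1$ and $\sigma=h(\eta+k)\in(1-h,1]$. Let $X_h$ take values in the non-negative integers, with
\[
\Prb(X_h\ge j)=\sigma(1-h)^{j-1}\qquad\text{for } j\ge1\, .
\]
This is the law of the sum of a geometric variable with ratio $1-h$ and an independent Bernoulli variable with mean $(\sigma-1+h)/h$, so it is log-concave. With $t=k$ we have
\[
\Exp(X_h)-t=\eta\, ,\qquad D=(\eta+k)(1-h)^k\, ,\qquad\Prb(X_h>t)=hD\, ,
\]
so equality holds in~\eqref{eq:stoploss}. Moreover, $D=G_h(h\eta)/h$ is continuous in $h$. It tends to $\infty$ as $h\to0$, and to $\eta_+$ as $h\to1/(1+\eta_+)$. Hence it takes every value in $(\eta_+,\infty)$. This proves Theorem~\ref{thm:stoploss}.

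\smallskip
For the first assertion of Corollary~\ref{cor:stoploss}, scale $W$ down until $d(W)=1/2$. The weights remain in $(0,1]$, and~\eqref{eq:stoploss} with $\eta=0$ and $k=1$ gives the bound $1/4$. For $\eta=0$ and $h\in[1/2,1)$, the variable $X_h$ has mean absolute deviation $2(1-h)$ and exceeds its mean with probability $h(1-h)$. Taking $h=1/2$, and then $h$ slightly larger, shows that neither constant can be improved.

For the second assertion, let $\eta>0$, $t=\Exp(W)-\eta$ and $h=\Prb(W>t)/D$. Since $D\ge\eta$, we are done if $h\ge1/(1+\eta)$. Otherwise choose $k\ge1$ with $1/(\eta+k+1)\le h\le1/(\eta+k)$. The right side of~\eqref{eq:hD} is log-concave in $h$, so it is at least the smaller of its values at these two endpoints. Those values are $b_{k+1}$ and $b_k$, where
\[
b_k=\Big(1-\frac{1}{\eta+k}\Big)^k .
\]
Let $L(y)=1/\log(1+1/y)$ be the logarithmic mean of $y$ and $y+1$. It is at least their geometric mean, so $L'(y)=L(y)^2/(y(y+1))\ge1$. Consequently $L(\eta+k-1)\ge L(\eta)+k-1\ge k\min\{L(\eta),1\}$, and for all $k\ge1$,
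\[
b_k=\exp\Big(-\frac{k}{L(\eta+k-1)}\Big)\,\ge\,\min\left\{\frac{\eta}{1+\eta}\,,\,\frac1e\right\} .
\]
This proves~\eqref{eq:Feige} for $W$. A geometric variable $X$ on $\{0,1,\ldots\}$ with mean $\eta+k-1$ has $\Prb(X>\Exp(X)-\eta)=b_k$. Since $b_1=\eta/(1+\eta)$ and $b_k\to1/e$, the bound is sharp. \qed

\section{Proof of Theorem~\ref{thm:hyp}}\label{sec:hyp}

Set $\gamma=2-\sqrt3<1/3$ and $\alpha=\gamma/(1+\gamma)$. Since $\gamma+1/\gamma=4$, we have $\alpha(1-\alpha)=\gamma/(1+\gamma)^2=1/6$. By Theorem~\ref{thm:main}, it is enough to write each $H\sim\Hyp(N,b,k)$ satisfying~\eqref{eq:hyp} as a sum of one or more independent log-concave variables that satisfy~\eqref{eq:local}.

Put $\mu=bk/N$ and $\lambda=(N-b)(N-k)/N=N-b-k+\mu$. The ratio
\[
\frac{p_{j+1}}{p_j}=\frac{(b-j)(k-j)}{(j+1)(N-b-k+j+1)}
\]
decreases along the support, so $H$ is log-concave. If $\mu\notin\bbZ$, then $\Prb(H>\mu)\ge1/4$ by~\cite[Theorem~3]{AKKP}, and $H$ satisfies~\eqref{eq:local} even with $1/3$ in place of $\gamma$. If $\mu\in\bbZ$, then $\mu$ and $\lambda$ are positive integers. As noted in~\cite{AKKP}, the identity $(b-\mu)(k-\mu)=\mu\lambda$ gives
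\[
\frac{p_{\mu+1}}{p_\mu}=\frac{\mu}{\mu+1}\cdot\frac{\lambda}{\lambda+1}\, ,
\]
which is at least $1/3$ unless $\mu=\lambda=1$.

In the remaining case $bk=N=b+k$, so $H\sim\Hyp(4,2,2)$, with masses $1/6,\,2/3,\,1/6$. This variable violates~\eqref{eq:local}. However, it is distributed as the sum of independent $\Ber(\alpha)$ and $\Ber(1-\alpha)$ variables, and both of these satisfy~\eqref{eq:local}. The bound follows, and $\Hyp(4,2,2)$ attains it. \qed

\section{Some applications}\label{sec:applications}

We start with a Gr\"unbaum-type inequality on $\bbZ^n$. For a product of log-concave laws, the $2n$ coordinate half-spaces through the centroid control all the others.

\begin{corollary}
Let $\alpha\in(0,1/3]$. Let $X=(X_1,\ldots,X_n)$ have independent $\bbZ$-valued log-concave coordinates, with $\Prb(X_i>\Exp(X_i))\ge\alpha$ and $\Prb(X_i<\Exp(X_i))\ge\alpha$ for all $i$. Then every open half-space whose boundary contains $\Exp(X)$ has probability at least $\alpha(1-\alpha)$. The bound is attained for every $n\ge2$.
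\end{corollary}

\begin{proof}
Write the half-space as $\{x:\sum_ia_i(x_i-\Exp(X_i))>0\}$. Discard the coordinates with $a_i=0$, and replace $X_i$ by the log-concave variable $-X_i$ when $a_i<0$. Now apply Theorem~\ref{thm:main}. Equality holds for $\Ber(\alpha)$ coordinates and the half-space $\{x_1>x_2\}$.
\end{proof}

For $\Ber(p)$ coordinates with $\min\{p,1-p\}\le1/3$, this is the inequality of Wen and Lv~\cite{Wen_Lv}. Next we combine classical distributions for which the bound $1/4$ is known.

\begin{corollary}
Let $X_1,\ldots,X_n$ be independent, and let each have one of the following distributions:
\begin{enumerate}
\item[(a)] $\Bin(N,p)$, with $p<1$ and $Np\ge\log(4/3)$;
\item[(b)] $\Pois(\lambda)$, with $\lambda\ge\log(4/3)$;
\item[(c)] negative binomial with parameters $r\ge1$ and $p\in(0,1)$ and mean $r(1-p)/p$, where $p^r\le3/4$;
\item[(d)] hypergeometric, satisfying~\eqref{eq:hyp}, with non-integer mean.
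\end{enumerate}
Then every linear combination of the $X_i$ with positive weights exceeds its mean with probability at least $3/16$. For this list as a whole, the constant is attained.
\end{corollary}

\begin{proof}
These distributions are log-concave. Each exceeds its mean with probability at least $1/4$, by Pinelis~\cite{Pinelis} for (a) and by~\cite[Theorem~3 and Corollary~5]{AKKP} for the others. Apply Theorem~\ref{thm:main} with $\alpha=1/4$. For equality, let $X_1$ be as in (c) with $r=1$ and $p=3/4$, and let $X_2\sim\Bin(1,2/3)$. Then $\Exp(X_1+X_2)=1$ and $\Prb(X_1+X_2>1)=\frac23\cdot\frac14+\frac13\cdot\frac1{16}=\frac3{16}$.
\end{proof}

Finally, we let the lattice spacing tend to zero. Say that a real-valued $Y$ is \emph{DMRL on the line} if $\Exp(Y-t\mid Y>t)$ is non-increasing over all real $t$ with $\Prb(Y>t)>0$. This class is not closed under convolution either (see~\cite{Bondesson}), but the constant $1/e$ survives.

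\begin{corollary}
Let $Y_1,\ldots,Y_n$ be independent, non-constant and DMRL on the line, and let $Y=\sum_iY_i$. Then $\Prb(Y>\Exp(Y))\ge1/e$.
\end{corollary}

\begin{proof}
Fix $\veps>0$, and put $X_i=\lfloor Y_i/\veps+U_i\rfloor$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of the $Y_i$. Then $\Exp(X_i)=\Exp(Y_i)/\veps$, and $\Exp((X_i-j)_+)=\pi_i(j)$ for $j\in\bbZ$, where $\pi_i(t)=\Exp((Y_i/\veps-t)_+)$. The right derivative of $\log\pi_i$ is minus the reciprocal of the mean residual life of $Y_i/\veps$, so $\pi_i$ is log-concave. The numbers $e_j$ associated with $X_i$ satisfy $1-1/e_j=\pi_i(j+1)/\pi_i(j)$, and hence $X_i$ is DMRL.

Since $|\veps X_i-Y_i|\le\veps$, Corollary~\ref{cor:stoploss} with $\eta=1$ gives $\Prb(Y>\Exp(Y)-(n+1)\veps)\ge1/e$. Letting $\veps\to0$, we obtain $\Prb(Y\ge\Exp(Y))\ge1/e$. An atom of $Y_i$ below its essential supremum would make its mean residual life jump upwards. So $Y$ can have an atom only at its own essential supremum, which is larger than $\Exp(Y)$. Thus $\Prb(Y=\Exp(Y))=0$.
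\end{proof}

\end{document}
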